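# Log-Concave Sampling from Finite Sums Needs √κ Passes over the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling can be viewed as minimizing the KL divergence on Wasserstein space, which suggests that variance reduction should accelerate it as it accelerates Euclidean finite-sum optimization. We prove that the Euclidean rates are unattainable in high dimension, even for strongly log-concave targets. Let $V$ be the average of $N$ functions on $\mathbb R^d$, each with Hessian between $I$ and $\kappa I$. Minimizing $V$ takes $\widetilde O(N+\sqrt{N\kappa})$ component queries. We show that sampling from $e^{-V}$ to constant accuracy takes $\Omega(N\sqrt\kappa)$ queries once $d\ge\widetilde\Omega(N^3\kappa^5)$. The bound holds for every randomized algorithm, even if it receives a 2-warm start, knows the minimizer, and observes derivatives of all orders. The same construction shows that gradient sliding has no dimension-free analogue in sampling.

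## 1 Introduction

Drawing a sample from $\mu\propto\exp(-V)$ amounts to minimizing $D_{KL}(\cdot\parallel\mu)$ over Wasserstein space [13]. This viewpoint has turned many optimization methods into samplers, and it raises the question of whether their complexities carry over too. For a single smooth potential, recent work is encouraging: the overhead caused by the dimension is only $d^{o(1)}$ [10, 19].

In statistical applications, $V$ is an average of $N$ components, and the cost is the number of component evaluations. With condition number $\kappa$, variance reduction lowers the cost of minimization from $\widetilde O(N\sqrt\kappa)$ to $\widetilde O(N+\sqrt{N\kappa})$ [2, 12]. When $N\ge\kappa$, logarithmically many passes over the data therefore suffice. Yi and Wang [25] pursued the same gain for sampling. They constructed an SVRG flow on Wasserstein space and derived for it the Euclidean count $O((N+\kappa N^{2/3})\log\epsilon^{-1})$. The guarantees for implementable samplers, however, contain powers of $d$, as in the bound $\widetilde O(N+\kappa\sqrt{Nd})$ of [6]. After [10, 19], one might expect a better discretization to remove these powers.

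We show that they cannot be removed. **In dimension polynomial in $N$ and $\kappa$, every sampler for strongly log-concave finite sums needs $\Omega(N\sqrt\kappa)$ component queries** (Theorem 1). This holds even when the components share a known minimizer and have nearly equal Hessians. For $\kappa=N$, sampling costs $\Omega(N^{3/2})$ while minimization costs $\widetilde O(N)$. To our knowledge, this is the first polynomial gap between the worst-case complexities of smooth strongly convex minimization and sampling under exact oracles.

The proof reduces one sample to a search problem. The target has $d$ stiff walls, one of which is false, and almost half of the mass lies behind the false wall. This wall gives way only near typical points of the target, and a typical point touches only an $O(1/\sqrt\kappa)$ fraction of the walls. A sampler must therefore visit about $\sqrt\kappa$ substantially different typical points. We arrange the components so that each such point costs a pass over the data. In high dimension, all of this can be done while keeping every component strongly convex.

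## 2 Related Work

**Finite-Sum Optimization.** SVRG [12] has nonconvex [20], Riemannian [27] and accelerated [2] versions. The rate $N+\sqrt{N\kappa}$ is optimal up to logarithms [24]. The flow in [25] transfers SVRG to Wasserstein space, under a log-Sobolev inequality and a condition on the Hessian of the evolving log-density. Its cost is defined as the number of steps of the discrete method that it models.

**Stochastic Sampling.** Variance-reduced versions of stochastic gradient Langevin dynamics [23] are analyzed in [5, 9, 14]. High-accuracy samplers attain $\widetilde O(N+\kappa(\sqrt{Nd}+d))$ [17] and $\widetilde O(N+\kappa\sqrt{Nd})$ [6]. With full gradients and constant accuracy, [10] builds on [19] and gives $O_\varepsilon(N\kappa(d+\kappa)^\varepsilon)$ for every $\varepsilon>0$. From a warm start, [26] gives $\widetilde O(N\sqrt\kappa\,d^{1/4})$.

**Lower Bounds.** Gaussian targets give lower bounds of order $\sqrt\kappa\log d$ in high dimension [7, 28], and noisy gradients are treated in [4]. The closest work is by Zhou and Suzuki [29], who prove an $\exp(\Omega(\log^{1/3}d))$ bound for a single potential with $\kappa=2$. None of these bounds grows with $N$.

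Several of our ingredients appear in [29]: angular Gaussian fields at several scales, their shift under the Gibbs measure, a second-moment estimate, smooth gates, and a Gaussian reference model for the warm start. Such a change of measure is usually called planting [1]. Our fields are smoothed versions of the spherical-cap filters used in nearest-neighbor search [3]. The new ingredients are the convex false-wall construction, the distribution of the fields over a tree of components, and a chaining bound on the number of walls that an algorithm can test.

## 3 Preliminaries

Let $V=\frac1N\sum_{i=1}^NV_i$, $\mu\propto e^{-V}$ and $\mu_i\propto e^{-V_i}$. The objective $\frac1N\sum_iD_{KL}(\pi\parallel\mu_i)$ of [25] equals $D_{KL}(\pi\parallel\mu)$ up to a constant. Its squared Riemannian gradient norm is the relative Fisher information
$$\|\mathrm{grad}\,D_{KL}(\pi\parallel\mu)\|_\pi^2=\int\Big\|\nabla\log\frac{d\pi}{d\mu}\Big\|^2d\pi .$$

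**Assumption 1.** The functions $V_1,\dots,V_N\in C^\infty(\mathbb R^d)$ satisfy, for all $i,j,x$,
$$I\preceq\nabla^2V_i(x)\preceq\kappa I,\qquad\|\nabla^2V_i(x)-\nabla^2V_j(x)\|\le\delta,\qquad V_i(0)=0,\quad\nabla V_i(0)=0 .$$

A *sampler* knows $N,\kappa,\delta,d$. It receives one point $X^0$ drawn from an unknown *2-warm start*, that is, a law $\pi_0\le2\mu$. It then makes adaptive queries $(i_s,X^s)$, $s=1,2,\dots$, each returning the value and all derivatives of $V_{i_s}$ at $X^s$. Finally it outputs a point, whose law we call $\pi$. Its rules are arbitrary measurable functions of the past and of a random seed. Lower bounds in this model also apply to gradient oracles and to cold starts.

**Assumption 2.** We have $N\ge1$, $0<\delta\le1$, $\kappa\ge\kappa_0$, $d\ge2$, and
$$d\ge C_*\,\delta^{-2}N^3\kappa^5\log^7d ,$$
where $C_*$ and $\kappa_0$ are sufficiently large universal constants.

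We write $\lambda=\log d$ and $\hat x=x/\|x\|$. The letters $C,c$ denote positive universal constants that may change between lines and do not depend on $C_*$ or $\kappa_0$. A term $o(1)$ tends to zero as $\kappa_0\to\infty$, uniformly over all other parameters and over samplers. Note that $d\to\infty$ in this limit. We fix a smooth nondecreasing function $b$ with $b=0$ on $(-\infty,0]$, $b=1$ on $[1,\infty)$, and $b'\le2$.

We need two standard facts, which are derived in Appendix A.

**Lemma 1.** Let $U$ be a subset of a ball of radius 2 in $\mathbb R^m$. Suppose $v:U\to\mathbb R^M$ satisfies $\|v(u)\|\le\sigma$ and $\|v(u)-v(u')\|\le\sigma\Lambda\|u-u'\|$, with $\Lambda\ge2$. If $\xi\sim\mathcal N(0,I_M)$, then with probability at least $1-e^{-m}$,
$$\sup_{u\in U}|\langle\xi,v(u)\rangle|\le C\sigma\sqrt{m\log\Lambda}.$$

**Lemma 2.** For every $A\subset\mathbb R^d$ and $w>0$, there is a smooth $\chi:\mathbb R^d\to[0,1]$ such that
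$$\chi=1\text{ on }A,\qquad\operatorname{supp}\chi\subset\{\operatorname{dist}(\cdot,A)<w\},\qquad\|\nabla\chi\|\le\frac Cw,\qquad\|\nabla^2\chi\|\le\frac C{w^2}.$$

## 4 A Finite Sum with Expensive Typical Points

In this section, we build a random finite sum whose typical points can be found only by querying many components nearby. Assumption 2 is in force, and the proofs are in Appendix B.

### 4.1 Constructing the Reference Finite Sum

We begin with a feature map that is localized in angle. For a vector $v$ and an index set $\mathcal I$, let $v_{\mathcal I}$ be the restriction of $v$ to $\mathcal I$.

**Proposition 1.** For every $\tau\ge1$, there are an integer $M$, a smooth map $\phi:\mathbb R^d\setminus\{0\}\to\mathbb R^M$, and sets $\mathcal I(x)\subset\{1,\dots,M\}$, with $\phi(x)$ and $\mathcal I(x)$ depending only on $\hat x$, such that:

1. $\|\phi(x)\|=1$ and $\|D^n\phi(x)\|\le C(\tau/\|x\|)^n$ for $n=1,2,3$;
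2. the coordinates of $\phi$ outside $\mathcal I(x)$ vanish in a neighborhood of $x$;
3. $\|\phi(y)_{\mathcal I(x)}\|\le C\exp(-\tau^2\|\hat x-\hat y\|^2/16)$.

For standard Gaussian $\xi$, the field $\langle\xi,\phi(x)\rangle$ has unit variance. A query at $x$ sees only $\xi_{\mathcal I(x)}$, which says almost nothing about directions at distance much larger than $1/\tau$.

We use these fields at $J+1$ scales, where $J=\lfloor\log_2N\rfloor$. For $0\le j\le J$, set
$$\theta=\frac4{\sqrt\kappa},\quad w=\frac{C_1}{\sqrt\theta},\quad\tau_j=\Big(\frac{c_1\delta\sqrt d}{2^jw\lambda^2}\Big)^{1/3},\quad t_j=C_2w\tau_j\sqrt\lambda,\quad\rho_j=\frac{10\sqrt\lambda}{\tau_j}.\tag{1}$$
Here $\theta$ is the thickness of a wall, $t_j$ is the strength of a field, and $\rho_j$ is its angular range. The universal constants are chosen in the order $C_1\ge1$, $C_2\ge1$, $c_1\le1$, $C_*$, $\kappa_0$.

Take a complete binary tree of depth $J$, and label its leaves $1,\dots,2^J$. Write $a\le i$ if the node $a$ lies on the path from the root to the leaf $i$. If $i$ is not a leaf label, no node satisfies $a\le i$. For a node $a$ of depth $|a|=j$, put $(\tau_a,t_a,\rho_a)=(\tau_j,t_j,\rho_j)$, and let $\phi_a,\mathcal I_a$ come from Proposition 1 with $\tau=\tau_j$. Define
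$$G_a(x)=\langle\xi_a,\phi_a(x)\rangle,$$
where $\xi=(\xi_a)_a$ consists of independent standard Gaussian vectors.

Let $\zeta(x)=\zeta_0(\|x\|/\sqrt d)$, for a fixed smooth $\zeta_0:\mathbb R\to[0,1]$ that equals 1 on $[\frac12,1]$ and is supported in $(\frac13,2)$. Each component carries the fields on its own path:
$$f_i=\frac N{2^J}\,\zeta\sum_{a\le i}2^{|a|}t_aG_a,\qquad H:=\frac1N\sum_{i=1}^Nf_i=\zeta\sum_at_aG_a.\tag{2}$$

A *wall* is the function $\psi(s)=\int_0^{s/\theta}b(r)\,dr$. It vanishes for $s\le0$ and satisfies
$$0\le\psi'\le1/\theta,\qquad0\le\psi''\le2/\theta^2,\qquad\psi(s)\ge(s/\theta-1)_+ .\tag{3}$$
The *reference finite sum* and its target are
$$V_i^0(x)=\|x\|^2+\sum_{l=1}^d\psi(x_l)-f_i(x),\qquad\mu^0\propto\exp\Big(-\frac1N\sum_iV_i^0\Big).\tag{4}$$

Next, define a set $A$ of typical points and a relaxation $B$ of it:
$$\begin{aligned}
S&=\{x:\tfrac12\sqrt d\le\|x\|\le\sqrt d,\ \ \#\{l:x_l\ge-3\theta\}\le8\theta d\},\\
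A&=\{x\in S:\ G_a(x)\ge t_a/2\text{ for all }a\},\\
B&=\{x\ne0:\ \#\{l:\hat x_l\ge-\theta/\sqrt d\}\le9\theta d,\ \ G_a(x)\ge t_a/4\text{ for all }a\}.
\end{aligned}$$

**Proposition 2.** With probability $1-o(1)$, we have $\|\nabla^2f_i(x)\|\le\delta/4$ for all $i$ and $x$, and every point at distance less than $w$ from $A$ belongs to $B$.

Let $\nu^0$ be the product law whose marginals are proportional to $e^{-s^2-\psi(s)}$. For $1\le k\le d$, obtain $\nu^k$ by replacing the $k$-th marginal with the law proportional to $e^{-s^2-\psi(s-1)}$. Put $T=\sum_at_a^2$ and $Y=e^{H-T/2}$, so that $\mu^0\propto Y\nu^0$.

**Proposition 3.** Uniformly over $\nu\in\{\nu^0,\dots,\nu^d\}$ and over Borel sets $E$ that do not depend on $\xi$,
$$\mathbb E\Big|\int_EY\,d\nu-\nu(E)\Big|=o(1),\qquad\mathbb E\int_{A^c}Y\,d\nu=o(1).$$

Thus the fields barely change the mass of any fixed set, although they move almost all of the mass into the random set $A$.

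### 4.2 Complexity of Finding Typical Points

In a *reference run*, we draw $\xi$ and then $X^0\sim\mu^0$, and we run a sampler on (4) for at most $Q\le d$ queries. For use in Section 6, we also allow *idle* queries, written $i_s=0$, which name a point and receive no answer. We say that time $r$ *visits* the node $a$ if $r=0$, or if $r\ge1$, $a\le i_r$ and $X^r\neq0$.

**Proposition 4.** With probability $1-o(1)$, a reference run has the following property. For every $s\ge1$ with $X^s\in B$ and every node $a$, some time $r<s$ visits $a$ and satisfies $\|\hat X^r-\hat X^s\|\le\rho_a$.

There are $2^j$ nodes at depth $j$, and a query visits at most one of them. Reaching $B$ in a new region of angular radius $\rho_j$ therefore costs $2^j$ queries. At the largest radius, this is at least half a pass over the data. The smaller radii prevent a sampler from exploring such a region cheaply once it has paid for it.

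## 5 Lower Bound for Finite-Sum Sampling

We now modify (4) so that one sample requires many typical points. The proofs are in Appendix C.

### 5.1 Constructing the False Wall

Let $\chi$ be given by Lemma 2 for the set $A$ and the width $w$. For $1\le k\le d$, define
$$V_i^k(x)=V_i^0(x)-\psi(x_k)+\psi\big(x_k-\chi(x)\big),\qquad\mu^k\propto\exp\Big(-\frac1N\sum_iV_i^k\Big).\tag{5}$$
On $A$, the $k$-th wall has moved from 0 to 1. Away from $A$, it looks like every other wall. The function $\chi$ varies so slowly that the move preserves convexity.

We detect the mass behind the wall with the sets
$$E_k(s,s')=\big\{x:\ x_k\ge s,\ \ \#\{l:x_l\ge s'\}\le d/100\big\}.$$

**Proposition 5.** For each $k$, the following hold on an event of probability $1-o(1)$.

1. The finite sum $(V_i^k)_{i\le N}$ satisfies Assumption 1.
2. For all $i$, $V_i^k=V_i^0$ in a neighborhood of every point outside $B\cap\{x_k\ge0\}$.
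3. We have $\mu^0\le2\mu^k$, $\ \mu^k(E_k(0,0))\ge0.45$, and $\mu^k(E_k(\frac12,0))\ge0.17$.

### 5.2 Complexity of Finite-Sum Sampling

By Proposition 5, a sampler notices the false wall only if $k$ belongs to the set of walls *tested* in the reference run,
$$\mathcal K=\{k:\ X^s\in B\text{ and }X^s_k\ge0\text{ for some }s\ge1\}.$$
A chaining argument converts Proposition 4 into a bound on this set.

**Proposition 6.** Suppose a reference run makes at most $Q$ queries, of which at most $Q_1$ are not idle. On the event of Proposition 4,
$$\frac{|\mathcal K|}d\le9\theta\Big(1+\frac{2Q_1}N\Big)+\frac{C\rho_0^2}{\theta^2}\,(Q+N).$$

Assumption 2 gives $\rho_0^2\le\theta^3/N$, so $Q$ queries test only an $O(\theta(1+Q/N))$ fraction of the walls. This yields the main result.

**Theorem 1.** There is a universal $c>0$ with the following property. Let Assumption 2 hold. Consider any sampler that makes at most $cN\sqrt\kappa$ queries in expectation, for every finite sum satisfying Assumption 1 and every 2-warm start. Then for some such finite sum and warm start, its output law satisfies
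$$\mathrm{TV}(\pi,\mu)\ge\frac25,\quad\mathsf W_2(\pi,\mu)\ge\frac1{12},\quad D_{KL}(\pi\parallel\mu)\ge0.3,\quad\|\mathrm{grad}\,D_{KL}(\pi\parallel\mu)\|_\pi^2\ge0.6.\tag{6}$$

Returning $X^0$ already gives total variation at most $1/2$. Improving this to below $2/5$ thus takes $\Omega(\sqrt\kappa)$ passes over the data. The theorem also forces a polynomial dimension dependence on every bound of the usual variance-reduced form.

**Corollary 1.** Let $\alpha,\beta,q\ge0$ and $q_0<1/2$. Suppose that for every $\varepsilon>0$, some sampler achieves total variation below $2/5$ under Assumption 1 with $\delta=1$, from every 2-warm start and for all $N,\kappa,d$, using
$$O_\varepsilon\big((N\kappa^{q_0}+\kappa^qN^\beta d^\alpha)(N\kappa d)^\varepsilon\big)$$
queries in expectation. Then $\beta+3\alpha\ge1$.

Whatever the power $q$, a second term proportional to $N^{2/3}$ must carry $d^{1/9}$. A term proportional to $\sqrt N$ must carry $d^{1/6}$, and a term free of $N$ must carry $d^{1/3}$.

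**Example 1.** Take $\delta=1$, $\kappa=N^{1/3}$ and $d=N^5$, with $N$ large. After the smoothness constant is rescaled to one, the count $N+\kappa N^{2/3}$ of [25] is $O(N)$. Theorem 1 requires $\Omega(N^{7/6})$ queries. Hence no algorithm realizes that count on the class in Assumption 1, whether or not it discretizes the SVRG flow. This concerns the cost of implementation and does not dispute the convergence of the continuous flow.

**Remark 1.** Gaussian instances cannot prove Theorem 1. If the components are quadratic and $V$ has Hessian $P$, a sample is $P^{-1/2}z$ with $z$ standard Gaussian. Rational approximation [11] reduces its computation to polylogarithmically many shifted linear systems. Each is a finite-sum minimization, so the total cost is $\widetilde O(N+\sqrt{N\kappa})$.

## 6 Lower Bound for Sampling with a Surrogate

A control variate replaces an expensive potential by a cheap approximation, which is corrected occasionally. Surrogate-based MCMC [8] rests on the same idea. Our construction limits this idea directly.

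### 6.1 Constructing the Surrogate

**Assumption 3.** The potential is $V=g+f$, where $f,g\in C^\infty(\mathbb R^d)$ are minimized at the origin, $I\preceq\nabla^2g\preceq\kappa I$, and $0\preceq\nabla^2f\preceq\delta I$. The sampler queries $f$ and $g$ separately.

All of the ill-conditioning lies in the surrogate $g$. Accelerated gradient sliding [15] minimizes $V$ with $O(\log\epsilon^{-1})$ gradients of $f$ and $O(\sqrt\kappa\log\epsilon^{-1})$ gradients of $g$. For the lower bound, take $N=1$ in (5) and split
$$f(x)=\frac\delta4\|x\|^2-f_1(x),\qquad g^k=V_1^k-f\quad(0\le k\le d).\tag{7}$$

### 6.2 Complexity of Sampling with a Surrogate

**Theorem 2.** There is a universal $c>0$ with the following property. Let Assumption 2 hold with $N=1$. Suppose that under Assumption 3 and from every 2-warm start, a sampler makes in expectation at most
$$c\sqrt\kappa\ \text{ queries to }f\qquad\text{and}\qquad c\,\kappa^{-7/6}\Big(\frac{\delta^2d}{\log^7d}\Big)^{1/3}\text{ queries to }g.$$
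Then (6) holds for some such potential and warm start.

The proof is in Appendix D. In particular, a sampler that uses $\mathrm{poly}(\kappa)\,d^{o(1)}$ surrogate queries needs $\Omega(\sqrt\kappa)$ queries to $f$ in high dimension, for every fixed $\delta>0$. The theorem does not cover samplers that are given an exact restricted Gaussian oracle for $g$, as in [18].

## 7 Conclusion

We proved that the Euclidean complexity of variance reduction does not carry over to Wasserstein space. In high dimension, one sample from a strongly log-concave finite sum requires $\Omega(\sqrt\kappa)$ passes over the data, even when minimization takes logarithmically many.

Two gaps remain. In polynomial dimension, Theorem 1 and [10] place the complexity between $N\sqrt\kappa$ and $N\kappa$, up to subpolynomial factors. This determines the exponent of $N$ but not that of $\kappa$. We also do not claim that the dimension threshold $N^3\kappa^5$ is optimal, although the upper bound of [6] shows that it must grow with $N$.

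## A Proofs in Section 3

**Proof of Lemma 1.** The set $v(U)\cup-v(U)$ lies in a ball of radius $\sigma$ and has $\epsilon$-covering number at most $2(1+4\sigma\Lambda/\epsilon)^m$. Dudley's inequality [22, Chapter 8] bounds the expected supremum by
$$C\int_0^\sigma\sqrt{\log2+m\log(1+4\sigma\Lambda/\epsilon)}\,d\epsilon\le C\sigma\sqrt{m\log\Lambda}.$$
The supremum is a $\sigma$-Lipschitz function of $\xi$. By Gaussian concentration, it exceeds its mean by $\sigma\sqrt{2m}$ with probability at most $e^{-m}$. ∎

**Proof of Lemma 2.** If $A$ is empty, take $\chi=0$. Otherwise let $h=\min\{\operatorname{dist}(\cdot,A),w\}$ and $\epsilon=w/4$. The theorem of Lasry and Lions [16] states that for bounded uniformly continuous $h$, the function
$$h_\epsilon(x)=\sup_z\inf_y\Big[h(y)+\frac{\|z-y\|^2}{2\epsilon}-\frac{\|z-x\|^2}\epsilon\Big]$$
has a $(2/\epsilon)$-Lipschitz gradient. Since $h$ is 1-Lipschitz, so is $h_\epsilon$, and $|h_\epsilon-h|\le\epsilon/2$.

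Convolve $h_\epsilon$ with a smooth probability density supported in the ball of radius $w/8$. The result $\tilde h$ satisfies $|\tilde h-h|\le w/4$, $\|\nabla\tilde h\|\le1$ and $\|\nabla^2\tilde h\|\le8/w$. Then $\chi=1-b(4\tilde h/w-1)$ equals 1 on $A$, vanishes where $\operatorname{dist}(\cdot,A)\ge3w/4$, and obeys the derivative bounds. ∎

## B Proofs in Section 4

### B.1 Proof of Proposition 1

Let $\bar\Phi$ be the standard Gaussian tail, $p=\bar\Phi(\tau)$, and $\omega\sim\mathcal N(0,I_d)$. Define
$$h_\omega(x)=b\big(\tau(\langle\omega,\hat x\rangle-\tau)\big).$$
We first prove three estimates for unit vectors $u,v,e$.

*Size.* Since $\bar\Phi(s)\asymp s^{-1}e^{-s^2/2}$ for $s\ge1$,
$$\mathbb E\,h_\omega(u)^2\ge\bar\Phi(\tau+1/\tau)\ge cp.\tag{8}$$

*Derivatives.* Let $v_n$ be the $n$-th derivative of $r\mapsto(u+re)/\|u+re\|$ at $r=0$. Then $\|v_n\|\le C$ for $n\le3$, and $v_1\perp u$. By the chain rule, $D^nh_\omega(u)[e,\dots,e]$ is a sum of boundedly many terms
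$$b^{(m)}\big(\tau(\langle\omega,u\rangle-\tau)\big)\prod_{i=1}^m\tau\langle\omega,v_{n_i}\rangle,\qquad m\ge1,\quad n_i\ge1,\quad\sum_in_i=n.$$
Each term vanishes outside the event $\{\tau\le\langle\omega,u\rangle\le\tau+1/\tau\}$, which has probability at most $p$. Conditionally on this event, the part of $\omega$ orthogonal to $u$ is still standard Gaussian. The conditional $L^6$ norm of $\tau\langle\omega,v_n\rangle$ is therefore at most $C\tau$ for $n=1$, and at most $C\tau^2\le C\tau^n$ for $n=2,3$. Hölder's inequality gives
$$\mathbb E\big(D^nh_\omega(u)[e,\dots,e]\big)^2\le C\tau^{2n}p,\qquad n=1,2,3.\tag{9}$$

*Overlap.* The function $e^{s^2/2}\bar\Phi(s)$ is decreasing, and $4/\|u+v\|^2\ge1+\|u-v\|^2/4$. Hence
$$\mathbb P\big(\langle\omega,u+v\rangle\ge2\tau\big)=\bar\Phi\Big(\frac{2\tau}{\|u+v\|}\Big)\le p\,e^{-\tau^2\|u-v\|^2/8},\tag{10}$$
where the probability is zero if $v=-u$.

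The integrands in (8) and (9) are continuous in $(u,e)$ on a compact set and are dominated by a polynomial in $\|\omega\|$. The events in (10) are half-spaces or empty, and so form a VC class. The uniform law of large numbers applies to all three families [21, Chapter 19]. For fixed $\tau$, the right sides are bounded away from zero. We can thus fix $\omega_1,\dots,\omega_M$ whose empirical measure satisfies (8)–(10) for all $u,v,e$, up to a factor of 2.

Set
$$\tilde\phi(x)=(Mp)^{-1/2}(h_{\omega_m}(x))_{m\le M},\qquad\phi=\tilde\phi/\|\tilde\phi\|,\qquad\mathcal I(x)=\{m:\langle\omega_m,\hat x\rangle\ge\tau\}.$$
On the unit sphere, $\|\tilde\phi\|\ge c$ by (8), and $\|D^n\tilde\phi\|\le C\tau^n$ by (9) and polarization. The first three derivatives of $y\mapsto y/\|y\|$ are bounded by a universal constant on $\{\|y\|\ge c\}$. The chain rule and homogeneity give part 1.

If $m\notin\mathcal I(x)$, then $\langle\omega_m,\hat y\rangle<\tau$ for $y$ near $x$, which gives part 2. Finally, an index $m\in\mathcal I(x)$ with $h_{\omega_m}(y)\neq0$ satisfies $\langle\omega_m,\hat x+\hat y\rangle\ge2\tau$. Since $0\le h_\omega\le1$, part 3 follows from (10). ∎

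### B.2 Estimates on the Parameters

By (1), $\rho_j^2=2^{2j/3}\rho_0^2$. Assumption 2 and $\kappa^5\ge\theta^{-10}$ give, for $C_*$ large,
$$\rho_0^2\le C\Big(\frac{\lambda^7}{\delta^2\theta d}\Big)^{1/3}\le\frac{\theta^3}N,\qquad\rho_J^2\le\theta^3,\qquad1\le\tau_j\le d^{1/6}.\tag{11}$$
Here $\tau_j\ge1$ follows from $\rho_j\le1$. Moreover $N^{1/3}\sqrt\kappa\le d^{1/9}$, so for $\kappa_0$ large,
$$T=\sum_j2^jt_j^2\le CN^{1/3}w^2\tau_0^2\lambda\le Cd^{4/9}\lambda\le\sqrt d,\qquad t_j\ge20\sqrt\lambda.\tag{12}$$
The tree has fewer than $2N\le2d$ nodes. By Proposition 1, whenever $\|\hat x-\hat y\|>\rho_a$,
$$|\langle\phi_a(x),\phi_a(y)\rangle|\le\|\phi_a(y)_{\mathcal I_a(x)}\|\le Cd^{-100/16}\le d^{-5}.\tag{13}$$

### B.3 Proof of Proposition 2

For $n=0,1,2$, apply Lemma 1 to $(u,e)\mapsto D^n\phi_a(u)[e,\dots,e]$ on the product of two unit spheres, with $m=2d$, $\sigma=C\tau_a^n$ and $\Lambda=d$. By a union bound and homogeneity, with probability at least $1-6Ne^{-2d}$,
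$$\|D^nG_a(x)\|\le C\sqrt{d\lambda}\,(\tau_a/\|x\|)^n\qquad\text{for all }a,\ x\ne0,\ n\le2.\tag{14}$$
We work on this event.

We have $\|D^n\zeta\|\le Cd^{-n/2}$, and $\|x\|\ge\sqrt d/3$ on the support of $\zeta$. Hence $\|\nabla^2(\zeta G_a)\|\le C\tau_a^2\sqrt{\lambda/d}$, and
$$\|\nabla^2f_i\|\le C\sum_{j=0}^J2^jt_j\tau_j^2\sqrt{\lambda/d}=CC_2c_1\delta\,\frac{J+1}\lambda.$$
The constant $C$ here does not depend on $C_2$ or $c_1$. Since $J+1\le C\lambda$, the bound is at most $\delta/4$ when $c_1$ is small.

Now let $x\in A$ and $\|y-x\|<w$. As $w\le\sqrt d/6$, all points of the segment from $x$ to $y$ have norm between $\sqrt d/3$ and $2\sqrt d$. By (14),
$$|G_a(y)-G_a(x)|\le Cw\tau_a\sqrt\lambda\le t_a/4$$
when $C_2$ is large. Thus $G_a(y)\ge t_a/4$.

If $\hat y_l\ge-\theta/\sqrt d$, then $y_l\ge-2\theta$, so either $x_l\ge-3\theta$ or $|x_l-y_l|>\theta$. The number of such $l$ is at most $8\theta d+w^2/\theta^2\le9\theta d$. Therefore $y\in B$. ∎

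### B.4 Proof of Proposition 3

Let $z_0=\int e^{-s^2-\psi(s)}ds$ and $z_1=\int e^{-s^2-\psi(s-1)}ds$. Both are at least $\sqrt\pi/2$, so $\nu$ has density at most $2^d$.

By (3), an unshifted marginal gives $[-3\theta,\infty)$ mass at most $(3\theta+2\theta)/z_0\le6\theta$. Its second moment is $\frac12+o(1)$, and all marginals have bounded fourth moments. Since $\theta d\to\infty$, Chebyshev's inequality gives $\nu(S)=1-o(1)$.

For fixed $x\neq0$, the variables $G_a(x)$ are independent standard normals. Hence $\mathbb EY(x)=e^{(\zeta(x)^2-1)T/2}\le1$, with equality on $S$. It follows that
$$\mathbb E\int_EY\,d\nu=\nu(E)+o(1).$$

To bound the variance, let $\Gamma(x,y)=\zeta(x)\zeta(y)\sum_at_a^2\langle\phi_a(x),\phi_a(y)\rangle$. Then
$$|\operatorname{Cov}(Y(x),Y(y))|=\mathbb EY(x)\,\mathbb EY(y)\,|e^{\Gamma(x,y)}-1|\le|e^{\Gamma(x,y)}-1|.$$
Always $|\Gamma|\le T$. By (13), $|\Gamma(x,y)|\le Td^{-5}$ unless $\|y\|\le2\sqrt d$ and $\|\hat y-\hat x\|\le\rho_J$. For fixed $x$, these exceptional $y$ lie in a cylinder of length $2\sqrt d$ and radius $2\rho_J\sqrt d$. Its $\nu$-measure is at most
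$$2^d\cdot2\sqrt d\,(C\rho_J)^{d-1}\le e^{-d},$$
because $\rho_J=o(1)$. By (12),
$$\operatorname{Var}\Big(\int_EY\,d\nu\Big)\le e^{T-d}+2Td^{-5}=o(1).$$
This proves the first claim.

For $x\in S$, weighting the law of $\xi$ by $Y(x)$ gives $G_a(x)$ the law $\mathcal N(t_a,1)$. Using (12) again,
$$\mathbb E\int_{A^c}Y\,d\nu\le\nu(S^c)+\sum_ae^{-t_a^2/8}=o(1).\qquad∎$$

### B.5 Proof of Proposition 4

*Step 1: changing the law of the warm start.* Let $Z=\int Y\,d\nu^0$. Relative to the product of the Gaussian law of $\xi$ and $\nu^0$, the pair $(\xi,X^0)$ has density $Y(x)/Z$. Let $\mathbb P'$ be the law with density $Y(x)/\mathbb EY(x)$.

The $L^1$ distances of these two densities from $Y$ are $\mathbb E|Z-1|$ and $1-\mathbb EZ$. Both are $o(1)$ by Proposition 3, so it suffices to argue under $\mathbb P'$. Under this law, $X^0\sim\nu^0$ and
$$\xi_a=\xi_a'+t_a\zeta(X^0)\phi_a(X^0),$$
where $\xi'$ is standard Gaussian and independent of $X^0$. We condition on $X^0$ and on the sampler's seed.

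*Step 2: exposing coordinates.* Whenever time $r$ visits $a$, expose the coordinates of $\xi_a'$ in $\mathcal I_a(X^r)$. Let $L_{a,r}$ be the set of those exposed for the first time. Let $\mathcal F_r$ be generated by everything exposed up to time $r$, with $\mathcal F_{-1}$ trivial.

By part 2 of Proposition 1, $\mathcal F_r$ determines $V^0_{i_r}$ near $X^r$, and hence the answer to query $r$. This also holds if $X^r=0$, since $\zeta$ vanishes near the origin. The next query and the sets $L_{a,r+1}$ are therefore $\mathcal F_r$-measurable. By induction, given $\mathcal F_r$, the unexposed coordinates of $\xi'$ are independent standard normals.

*Step 3: bounding the fields.* Suppose time $r$ visits $a$. Conditionally on $\mathcal F_{r-1}$, apply Lemma 1 to $u\mapsto\phi_a(u)_{L_{a,r}}$ on the unit vectors with $\|u-\hat X^r\|>\rho_a$. By (11) and (13), we may take $\sigma=d^{-5}$ and $\Lambda=d^6$. Except with probability $e^{-d}$,
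$$\sup_{\|u\|=1,\ \|u-\hat X^r\|>\rho_a}\big|\langle(\xi_a')_{L_{a,r}},\phi_a(u)_{L_{a,r}}\rangle\big|\le Cd^{-5}\sqrt{d\lambda}\le d^{-4}.\tag{15}$$

For $s\ge1$ with $X^s\neq0$, consider the part of $\langle\xi_a',\phi_a(X^s)\rangle$ that comes from coordinates not exposed before time $s$. Given $\mathcal F_{s-1}$, it is a centered Gaussian with variance at most 1. It is therefore at most $3\sqrt\lambda$, except with probability $d^{-9/2}$.

There are at most $4d^2$ pairs of a node and a time, so all these bounds hold together with probability $1-o(1)$. On that event, suppose every time $r<s$ that visits $a$ has $\|\hat X^r-\hat X^s\|>\rho_a$. This includes $r=0$. Splitting $G_a(X^s)$ into the shift from Step 1, the exposed parts and the unexposed part, we get
$$G_a(X^s)\le t_ad^{-5}+d\cdot d^{-4}+3\sqrt\lambda<t_a/4$$
from (12), (13) and (15). Hence $X^s\notin B$. ∎

## C Proofs in Section 5

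### C.1 Proof of Proposition 5

We work on the event of Proposition 2, on which $\operatorname{supp}\chi\subset B$.

*Part 2.* If $x\notin B$, then $\chi$ vanishes near $x$. If $x_k<0$, then $\psi(y_k)=\psi(y_k-\chi(y))=0$ for $y$ near $x$, because $\chi\ge0$. In both cases $V_i^k=V_i^0$ near $x$.

*Part 1.* Choose $C_1$ so that Lemma 2 gives $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le\theta/4$. With $e_l$ the standard basis vectors,
$$\begin{aligned}
\nabla^2V_i^k={}&2I+\sum_{l\ne k}\psi''(x_l)e_le_l^\top+\psi''(x_k-\chi)(e_k-\nabla\chi)(e_k-\nabla\chi)^\top\\
&-\psi'(x_k-\chi)\nabla^2\chi-\nabla^2f_i .
\end{aligned}\tag{16}$$
By (3), the second and third terms are positive semidefinite, and their sum has norm at most $10/\theta^2=5\kappa/8$. Each of the last two terms has norm at most $1/4$. Hence
$$\tfrac32I\preceq\nabla^2V_i^k\preceq\big(\tfrac52+\tfrac58\kappa\big)I\preceq\kappa I.$$
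The difference $V_i^k-V_j^k=f_j-f_i$ has Hessian norm at most $\delta/2$. Both $\chi$ and $f_i$ vanish near the origin, so $V_i^k(0)=0$ and $\nabla V_i^k(0)=0$.

*Part 3.* Let $V^k=\frac1N\sum_iV_i^k$, and consider the measure
$$m^k(dx)=\frac{e^{-V^k(x)-T/2}}{z_0^{d-1}z_1}\,dx,$$
whose normalization is $\mu^k$. We have $\psi(x_k-1)\le\psi(x_k-\chi)\le\psi(x_k)$, and the first inequality is an equality on $A$. Therefore
$$\mathbf 1_AY\nu^k\le m^k\le Y\nu^k,\qquad m^k\ge\frac{z_0}{z_1}Y\nu^0.\tag{17}$$
Apply Proposition 3 and Markov's inequality. On an event of probability $1-o(1)$, we have $Z=1+o(1)$ and $m^k(E)=\nu^k(E)+o(1)$ for the three sets $E=\mathbb R^d$, $E_k(0,0)$, $E_k(\frac12,0)$.

As $\theta\to0$, the shifted marginal tends to the law proportional to $e^{-s^2}\mathbf 1_{s\le1}$. Also $\nu^k(S)=1-o(1)$ and $8\theta\le1/100$. Thus, for $s\in\{0,\frac12\}$,
$$\frac{z_1}{z_0}=1+\operatorname{erf}(1)+o(1),\qquad\mu^k(E_k(s,0))=\frac{\operatorname{erf}(1)-\operatorname{erf}(s)}{1+\operatorname{erf}(1)}+o(1).$$
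The three limits are $1.842\ldots$, $0.457\ldots$ and $0.174\ldots$. Finally, (17) gives
$$\frac{d\mu^0}{d\mu^k}\le\frac{z_1}{z_0}\cdot\frac{m^k(\mathbb R^d)}Z\le2.\qquad∎$$

### C.2 Proof of Proposition 6

Let $\mathcal U_{-1}=\{\hat X^s:s\ge1,\ X^s\in B\}$. For $0\le j\le J$, choose a maximal subset $\mathcal U_j\subset\mathcal U_{-1}$ whose points have pairwise distances greater than $2\rho_j$.

The closed balls of radius $\rho_j$ around the points of $\mathcal U_j$ are disjoint, so at most one contains $\hat X^0$. By Proposition 4, each of the others contains, for every node of depth $j$, the direction of a query that visits that node. These $2^j$ queries are distinct and not idle. Hence
$$|\mathcal U_j|\le1+2^{-j}Q_1\le2^{-j}(Q+N).\tag{18}$$
The bound $|\mathcal U_j|\le2^{-j}(Q+N)$ also holds for $j=-1$.

For $0\le j\le J$, link each point of $\mathcal U_{j-1}$ to one point of $\mathcal U_j$ within distance $2\rho_j$. This is possible by maximality. Put
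$$\eta_j=\frac{2^{-j/8}\theta}{13\sqrt d},\qquad\text{so that}\qquad\sum_{j\ge0}\eta_j<\frac\theta{\sqrt d}.$$

Let $k\in\mathcal K$, and take $u\in\mathcal U_{-1}$ with $u_k\ge0$. Following the links from $u$ leads to some $v\in\mathcal U_J$. Either $v_k\ge-\theta/\sqrt d$, or for some $j$ the link into $\mathcal U_j$ changes the $k$-th coordinate by more than $\eta_j$.

Each $v\in\mathcal U_J$ is the direction of a point of $B$. The first case therefore accounts for at most $9\theta d\,|\mathcal U_J|\le9\theta d(1+2Q_1/N)$ indices.

A link into $\mathcal U_j$ changes at most $4\rho_j^2/\eta_j^2$ coordinates by more than $\eta_j$. By (18), the second case accounts for at most
$$\sum_{j=0}^J2^{1-j}(Q+N)\frac{4\rho_j^2}{\eta_j^2}\le C(Q+N)\frac{\rho_0^2d}{\theta^2}\sum_{j\ge0}2^{j(-1+\frac23+\frac14)}$$
indices. The last series equals $\sum_j2^{-j/12}$ and converges. ∎

### C.3 Proof of Theorem 1

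Stop the sampler, with output $0$, if it attempts more than $Q=\lfloor100cN\sqrt\kappa\rfloor\le d$ queries. By Markov's inequality, this changes its output law by at most $0.01$ in total variation on every admissible input.

Consider the reference run of the stopped sampler, and let $X$ be its output. By Propositions 4 and 6 and by (11), with probability $1-o(1)$,
$$\frac{|\mathcal K|}d\le C\theta\Big(1+\frac QN\Big)\le C\theta+400Cc\le0.01,\tag{19}$$
provided $c$ is small and $\kappa_0$ is large.

Define
$$p_k(\xi)=\mathbb P(k\in\mathcal K\mid\xi)+\mathbb P\big(X\in E_k(0,0)\mid\xi\big)+\mathbb P\big(X\in E_k(\tfrac14,\tfrac14)\mid\xi\big).$$
The reference run does not depend on $k$, and any point lies in $E_k(s,s)$ for at most $d/100$ values of $k$. Together with (19), this gives
$$\frac1d\sum_{k=1}^d\mathbb E\,p_k(\xi)\le0.03+o(1).$$
The event of Proposition 5 has probability $1-o(1)$ for each $k$. We can therefore fix a pair $(\xi,k)$ for which that event holds and $p_k(\xi)\le0.04$.

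Give the sampler the finite sum $(V_i^k)$ and the warm start $\mu^0$. This input is admissible by parts 1 and 3 of Proposition 5. Use the same $X^0$ and seed as in the reference run. By part 2 and induction on the queries, the two stopped runs coincide unless $k\in\mathcal K$. The output law of the original sampler thus satisfies
$$\pi(E_k(0,0))\le0.05,\qquad\pi(E_k(\tfrac14,\tfrac14))\le0.05.$$

Since $\mu^k(E_k(0,0))\ge0.45$, we get $\mathrm{TV}(\pi,\mu^k)\ge2/5$. Pinsker's inequality gives $D_{KL}(\pi\parallel\mu^k)\ge0.32$. The log-Sobolev inequality for 1-strongly log-concave measures says that the relative Fisher information is at least twice the KL divergence, so it is at least $0.64$.

Finally, every point within distance $1/4$ of a point of $E_k(\frac12,0)$ belongs to $E_k(\frac14,\frac14)$. Under any coupling of $\pi$ and $\mu^k$, the two points are therefore more than $1/4$ apart with probability at least $0.17-0.05$. Hence $\mathsf W_2(\pi,\mu^k)\ge\sqrt{0.12}/4>1/12$. ∎

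### C.4 Proof of Corollary 1

Fix $\eta>0$, and take $\kappa=N^\eta$ and $d=\lceil N^{3+6\eta}\rceil$. Assumption 2 holds for large $N$. Compare the exponents of $N$ in Theorem 1 and in the assumed bound, and let $\varepsilon\to0$. This gives
$$1+\eta/2\le\max\{1+\eta q_0,\ \beta+3\alpha+\eta(q+6\alpha)\}.$$
Since $q_0<1/2$, the second entry is at least $1+\eta/2$. Now let $\eta\to0$. ∎

## D Proofs in Section 6

**Proof of Theorem 2.** Use the splitting (7). On the event of Proposition 2, $\frac\delta4I\preceq\nabla^2f\preceq\frac{3\delta}4I$. For $k\ge1$,
$$g^k(x)=\Big(1-\frac\delta4\Big)\|x\|^2+\sum_{l\ne k}\psi(x_l)+\psi(x_k-\chi(x)).$$
The computation (16) gives $\frac54I\preceq\nabla^2g^k\preceq\kappa I$. Both functions have zero gradient at the origin, so $(f,g^k)$ satisfies Assumption 3.

Stop the sampler if it attempts to exceed 200 times either of its budgets. This changes the output law by at most $0.01$ in total variation. Let $Q_f$ and $Q_g$ be the enlarged budgets, and note that $Q_f+Q_g\le d$.

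The function $g^0$ does not depend on $\xi$. A run on $(f,g^0)$ is therefore a reference run: a query to $g^0$ is idle, and a query to $f=V_1^0-g^0$ is simulated by one query to $V_1^0$. By Proposition 6 and both bounds on $\rho_0^2$ in (11), with probability $1-o(1)$,
$$\frac{|\mathcal K|}d\le C\theta(1+Q_f)+C\theta^{-7/3}\Big(\frac{\lambda^7}{\delta^2d}\Big)^{1/3}Q_g\le C\theta+Cc\le0.01 .$$
This is (19). Moreover, $g^k-g^0=V_1^k-V_1^0$, so the stopped runs on $(f,g^k)$ and $(f,g^0)$ coincide unless $k\in\mathcal K$. The argument following (19) now gives (6). ∎
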